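# Exact Limits of Distance-Based Classification for Heavy-Tailed High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers built on Euclidean distances or angles often fail in high dimensions when the classes agree in location and scale. We determine what the best such classifier can do with $N$ training observations in dimension $d$. Let the two populations have independent, symmetric coordinates with smooth densities that share a power tail of index $\alpha$, and share their variance if it is finite. Perfect classification is possible if and only if $N/\log d\to\infty$ when $\alpha<2$, and if and only if $N/d^{\alpha/2-1}\to\infty$ when $2<\alpha<4$. At the critical sample size, the optimal misclassification probability converges to the Bayes error of an explicit Poisson experiment. This shows that all the usable information is carried by the most outlying training observations. A tuning-free classifier based on the data-adaptive energy distance attains both thresholds in polynomial time. We also give a finite-sample lower bound under moment conditions, and show that the threshold becomes essentially linear in $d$ when $\alpha\ge4$.

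## 1 Introduction

In high dimension, low sample size (HDLSS) problems, a classifier must be trained on $N$ observations of dimension $d\gg N$. Many standard methods see these observations only through their Euclidean geometry. Examples include nearest neighbors, support vector machines with linear or radial kernels, and rules based on energy distances or angles.

The weaknesses of these methods are well documented. For fixed $N$, under moment and mixing conditions, the limits of the scaled distances depend only on the means and the traces of the covariance matrices (Hall et al., 2005). Distance-based tests have the same limitation (Zhu and Shao, 2021). Yan and Zhang (2023) determined which higher moments a kernel statistic detects as $N$ grows. A common remedy is to treat the coordinates separately (Roy et al., 2022).

Ray Choudhury et al. (2023) approached the problem through the data-adaptive energy distance of Kim et al. (2020). This distance is the average, over unit vectors $\beta$, of
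$$\mathcal W(\beta)=2\int(\mathbf F_\beta-\mathbf G_\beta)^2\,d\mathbf H_\beta .$$
Here $\mathbf F_\beta$ and $\mathbf G_\beta$ are the distribution functions of the two populations projected on $\beta$, and we take $\mathbf H_\beta=(\mathbf F_\beta+\mathbf G_\beta)/2$. The distance vanishes only if $\mathbf F=\mathbf G$, yet they found that the associated classifier $\delta_0$ is again governed by location and scale. They therefore restricted $\beta$ to the coordinate axes, and applied the resulting classifiers $\delta_1,\delta_2,\delta_3$ to Student, Cauchy and contaminated normal data.

This leaves a basic question. Is the failure a defect of particular classifiers, or is the information absent from the distances? If it is absent, how many observations bring it back? The question matters because a coordinatewise classifier has to be told the right axes.

The lower bounds we know for all rotation-invariant methods do not answer it. Ng (2004) obtained a worst-case bound linear in $d$. Diakonikolas et al. (2017) and Székely et al. (2024) obtained linear bounds for detecting a single hidden non-Gaussian direction with light tails. Closest to our problem, Bubeck and Ganguly (2018) proved that inner products of vectors with independent log-concave coordinates are jointly Gaussian in total variation when $N^3\log^2d\ll d$. Their step that adds one observation conditions on all the earlier ones, and requires roughly $N\ll\sqrt d$. For heavy-tailed coordinates, Takanami et al. (2026) study one family of methods, empirical risk minimization.

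### 1.1 Our contributions

We answer the question for independent symmetric coordinates. Under the assumptions of Section 3, the sample size needed for perfect classification from Euclidean geometry is as follows.

| Tails | Sample size | Theorem |
|---|---|---|
| index $0<\alpha<2$ | $N\gg\log d$, necessary and sufficient | 3.1 |
| index $2<\alpha<4$ | $N\gg d^{\alpha/2-1}$, necessary and sufficient | 3.1 |
| index $\alpha\ge4$ | between $d^{1-o(1)}$ and $Cd$ | 3.4 |
| finite fourth moment and a Gaussian component | of order $d$ | 3.4 |

Theorem 3.1 also gives the exact limit of the optimal misclassification probability. The lower bounds cover classifiers that know both populations and have unlimited computing time.

The table shows that heavy tails help. An observation with one very large entry points almost along a coordinate axis, so the distance to it reveals one coordinate of the test observation. This localization is familiar from heavy-tailed random matrices (Auffinger et al., 2009). Our main task is to prove that the distances contain nothing else. For $\alpha>2$, the key step is to show that they hide each individual feature of the training sample (Lemma A.2).

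The proofs use Lindeberg's replacement method, the second moment method for spiked matrices (see Banks et al., 2018), and the reverse heat flow of Erdős et al. (2010). Section 2 defines the classifiers and Section 3 states the results. All proofs are in Section A of the Supplementary Material.

## 2 Methodology

We observe independent samples $\mathbf X_1,\dots,\mathbf X_m$ from $\mathbf F$ and $\mathbf Y_1,\dots,\mathbf Y_n$ from $\mathbf G$, and an independent test observation $\mathbf Z$. Put $N=m+n$ and $n_0=\min(m,n)$. The sample sizes may depend on $d$. The misclassification probability of a classifier $\delta$, averaged over the training sample, is
$$\Delta(\delta)=\tfrac12\mathbb P[\delta=2\mid\mathbf Z\sim\mathbf F]+\tfrac12\mathbb P[\delta=1\mid\mathbf Z\sim\mathbf G].$$
Classification is *perfect* if $\Delta(\delta)\to0$ as $d\to\infty$.

### 2.1 Euclidean classifiers

We call $\delta$ *Euclidean* if it is a possibly randomized function of the training labels and the inner products of the $N+1$ observations. It may depend on $\mathbf F$ and $\mathbf G$. Every function of the pairwise distances is Euclidean, including $\delta_0$. Define
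$$\Delta_{\rm opt}=\inf\{\Delta(\delta):\delta\text{ is Euclidean}\}.$$
This is also the minimax risk over *all* classifiers when the data are recorded in an unknown orthonormal basis. Indeed, any classifier becomes Euclidean when it is preceded by a uniformly random rotation.

### 2.2 A classifier based on the most outlying directions

Given empirical distribution functions $\hat{\mathbf F}_\beta,\hat{\mathbf G}_\beta$ and their average $\hat{\mathbf H}_\beta$, let $\hat{\mathcal W}(\beta)$ be the plug-in estimate of $\mathcal W(\beta)$. Define
$$\mathscr D_\beta(\mathbf z)=2\int\big(1\{\beta^\top\mathbf z\le x\}-\hat{\mathbf H}_\beta(x)\big)\big(\hat{\mathbf F}_\beta(x)-\hat{\mathbf G}_\beta(x)\big)\,d\hat{\mathbf H}_\beta(x).$$
Its population version has mean $\mathcal W(\beta)/2$ under $\mathbf F$ and mean $-\mathcal W(\beta)/2$ under $\mathbf G$.

The classifier $\delta_4$ takes three disjoint parts of size $\lfloor n_0/3\rfloor$ from each class.

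1. From the first part of class 1, form the directions $\beta_i=\mathbf X_{2i}-\mathbf X_{2i-1}$ for $i\le n_0/6$.
2. From the second parts, compute each $\mathscr D_{\beta_i}$. For $1\le L\le r\le n_0/6$, consider the rule that chooses class 1 when the average of $\mathscr D_\beta(\mathbf z)$ over the $L$ longest of $\beta_1,\dots,\beta_r$ is positive.
3. Use the pair $(L,r)$ whose rule makes the fewest errors on the third parts.

Each quantity $\beta_i^\top(\mathbf z-\mathbf z')$ is a linear combination of squared distances. Thus $\delta_4$ uses only pairwise distances. It runs in polynomial time and needs no input from the user.

### 2.3 A classifier based on the best rotation

For light tails we use a classifier $\delta_5$, defined when $n_0>d$. It first expresses all observations in the Gram–Schmidt frame of $\mathbf X_2-\mathbf X_1,\dots,\mathbf X_{d+1}-\mathbf X_1$, with origin $\mathbf X_1$. These coordinates are functions of the distances. It then adds independent $N(0,I_d)$ noise to every observation and picks an orthonormal basis $\beta_1,\dots,\beta_d$ that maximizes $\sum_k\hat{\mathcal W}(\beta_k)$. It chooses class 1 if $\sum_k\mathscr D_{\beta_k}(\mathbf z)>0$. We make no claim that this search is efficient.

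## 3 Asymptotics under HDLSS Regime

Consider the following assumptions.

**A1.** The coordinates are i.i.d. with density $f$ under $\mathbf F$ and density $g$ under $\mathbf G$. These densities are fixed, distinct and symmetric about $0$. Their variances are both infinite or both equal to $\sigma^2$.

**A2.** The densities are positive and infinitely differentiable. For some $\alpha,\epsilon_0,c_f>0$, the function $f(x)-c_f|x|^{-1-\alpha}$ and each derivative $f^{(j)}(x)$, $j\ge1$, are $O(|x|^{-1-\alpha-\epsilon_0})$ as $|x|\to\infty$. The same holds for $g$ with a constant $c_g>0$.

**A3.** We have $\alpha\in(0,2)\cup(2,4)$ and $c_f=c_g$. We choose the unit of measurement so that $c_f=\alpha/2$.

Together, A1–A3 describe populations that differ in the body of the distribution and share their outliers. Two examples, up to the choice of unit, are:

- **Example 1:** $0.9\,N(0,1)+0.1\,C(0,1)$ against $0.9\,N(0,2)+0.1\,C(0,1)$, where $C(0,1)$ is the Cauchy law. Here $\alpha=1$. This is Example 5 of Ray Choudhury et al. (2023) with all components centered.
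- **Example 2:** $0.9\,N(0,1)+0.1\,t_3$ against the same mixture with the normal law replaced by a logistic law of variance 1. Here $\alpha=3$.

Unequal tail indices can make the problem easy. For $N(0,3)$ against $t_3$, the quantity $|\mathbf Z-\mathbf X_1|^2-6d$ has order $d^{1/2}$ under $\mathbf F$ and exact order $d^{2/3}$ under $\mathbf G$. A single distance then gives perfect classification.

### 3.1 The optimal misclassification probability

Under A1–A3, the inner product of two independent observations, divided by $b_d$, converges in law to a variable $\xi$, as follows.

| | $b_d$ | Law of $\xi$ | $N_d^*=b_d^\alpha/d$ |
|---|---|---|---|
| $0<\alpha<2$ | $(d\log d)^{1/\alpha}$ | symmetric $\alpha$-stable, $\mathbb P[\lvert\xi\rvert>x]\sim x^{-\alpha}$ | $\log d$ |
| $2<\alpha<4$ | $\sqrt d$ | $N(0,\sigma^4)$ | $d^{\alpha/2-1}$ |

Thus $N_d^*$ is the sample size at which the largest training entry becomes comparable to a typical inner product.

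For $0<\kappa<\infty$, let $h_1>h_2>\cdots$ be a Poisson process on $(0,\infty)$ whose expected number of points above $x$ is $\kappa x^{-\alpha}$. Consider the experiment in which one observes
$$(h_j,\ h_jz_j+\xi_j),\qquad j=1,2,\dots \tag{1}$$
The $\xi_j$ are i.i.d. copies of $\xi$. The $z_j$ are i.i.d., either all from $f$ or all from $g$. The three sequences are independent. Let $\Delta^*(\kappa)$ be the Bayes error for deciding between $f$ and $g$ with equal priors. Set $\Delta^*(0)=1/2$ and $\Delta^*(\infty)=0$.

**Theorem 3.1.** *Suppose A1–A3 hold and $N/N_d^*\to\kappa\in[0,\infty]$. Then*
$$\Delta_{\rm opt}\to\Delta^*(\kappa)\quad\text{as }d\to\infty .$$
*Moreover, there is $I=I(f,g)\in(0,\infty)$ such that $\frac14e^{-2\kappa I}\le\Delta^*(\kappa)\le\frac12e^{-\kappa I}$. In particular, a perfect Euclidean classifier exists if and only if $N/N_d^*\to\infty$.*

In Example 1, no Euclidean classifier is asymptotically better than a coin toss when $N=o(\log d)$. In Example 2, the same holds when $N=o(\sqrt d)$. The next result shows that the threshold can be reached without knowing $f$, $g$ or $\alpha$.

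**Theorem 3.2.** *Suppose A1–A3 hold and $n_0/N_d^*\to\infty$. Then $\Delta(\delta_4)\to0$.*

Hence, when $m\asymp n$, the classifier $\delta_4$ is perfect whenever any Euclidean classifier is.

### 3.2 Comparison with classifiers based on the norm

Our next result holds in finite samples. It needs neither identical marginals nor regular tails.

**A4.** Under both $\mathbf F$ and $\mathbf G$, the coordinates are independent and symmetric about $0$. Each coordinate has the same variance in the two classes. For some $\tau>0$, $M\ge1$ and $p\in(2,4]$, every marginal is the convolution of $N(0,\tau^2)$ with another law, and has $p$-th absolute moment at most $(M\tau)^p$.

**Theorem 3.3.** *Suppose A4 holds. For every Euclidean classifier $\delta$ there is a function $\psi:[0,\infty)\to[0,1]$ such that, both for $\mathbf Z\sim\mathbf F$ and for $\mathbf Z\sim\mathbf G$,*
$$\big|\mathbb P[\delta=1]-\mathbb E\,\psi(|\mathbf Z|)\big|\le CM^6\sqrt{N/d^{\,p/2-1}},$$
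*where $C$ is an absolute constant.*

Well below $d^{p/2-1}$ observations, every Euclidean classifier therefore performs like a rule that sees only the length of the test observation. This leads to the remaining rows of the table in Section 1.1.

**Theorem 3.4.** *Suppose A1 holds.*

*(a) If A4 holds with $p=4$, there is $c>0$ such that $\liminf\Delta_{\rm opt}>0$ whenever $N\le cd$.*

*(b) If A2 holds with $\alpha>2$, then $\liminf\Delta_{\rm opt}>0$ whenever $N\le d^\gamma$ for a fixed $\gamma<\min(\alpha/2-1,1)$. The constants $c_f$ and $c_g$ may differ.*

*(c) If $f$ and $g$ have a finite moment of some order $p>2$, there is $C<\infty$ such that $\Delta(\delta_5)\to0$ whenever $n_0\ge Cd$.*

## 4 Concluding Remarks

In the models studied here, the small-sample failure of distance-based classifiers cannot be repaired by a better use of the distances. This supports the coordinatewise approach of Ray Choudhury et al. (2023). Under A1, if the axes are known, one observation per class suffices, by the Glivenko–Cantelli theorem applied across coordinates. If the axes are unknown, the cost ranges from $\log d$ to $d$ observations, and it is lowest for the heaviest tails.

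Our lower bounds use independence in some orthonormal basis, symmetry and smoothness. We have not treated $\alpha=2$. We have also not determined the logarithmic factors when $\alpha=4$ or $c_f\ne c_g$. The classifier that attains $\Delta^*(\kappa)$ for finite $\kappa$ uses $f$ and $g$, and we prove only that $\delta_4$ attains the threshold.

# Supplementary Material

## A Mathematical Details & Proofs

Let $X$ be the $d\times N$ matrix whose columns are the training observations. Let $x_k\in\mathbb R^N$ be its $k$-th row, and put $W=X^\top X$. A Euclidean classifier observes $(W,X^\top\mathbf Z,|\mathbf Z|^2)$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the total variation norm of a signed measure. The *cost* of a modification is the total variation norm of the change in law that it causes. The letters $w,w',w''$ and $\Gamma,\Gamma_0$ denote standard normal vectors and matrices, independent of everything else. "W.h.p." means with probability tending to one.

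**Lemma A.1.** *(a) Consider a noncentral $\chi^2$ law with $D\ge3$ degrees of freedom. Shifting it by $x$, or changing its noncentrality by $x$, costs at most $C|x|/\sqrt D$.*

*(b) Let $N\le d/100$ and $\mathbf Z=\zeta+w$. Suppose $X$ has rank $N$, and let $P$ be the projection on its column space. Replacing $|\mathbf Z|^2$ by $|\zeta+w'|^2$ in $(W,X^\top\mathbf Z,|\mathbf Z|^2)$ costs at most*
$$C\,\mathbb E\min\Big\{1,\sqrt{(N+|P\zeta|^2)/d}\Big\}.$$

**Proof.** (a) The central densities satisfy $p_{D+2}(x)=xp_D(x)/D$, so $\|p_{D+2}-p_D\|\le\sqrt{2/D}$. The noncentral density is a Poisson mixture of the $p_{D+2j}$. Its derivative in the argument is a mixture of the functions $(p_{D+2j-2}-p_{D+2j})/2$. Its derivative in the noncentrality is a mixture of the functions $(p_{D+2j+2}-p_{D+2j})/2$. Both bounds follow.

(b) Condition on $(X,\zeta)$. The vector $X^\top\mathbf Z$ depends on $w$ only through $Pw$. We may therefore realize the two third components as $|P(\zeta+w)|^2+S$ and $|P(\zeta+w'')|^2+S$, where $S=|(I-P)(\zeta+w)|^2$. The variable $S$ is noncentral $\chi^2_{d-N}$ and is independent of $(Pw,Pw'')$. The difference of the two components has second moment $4N+8|P\zeta|^2$. Now apply (a). ∎

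The next lemma is the central estimate. Given $X$, the effect of a test coordinate of size $y$ is governed by $y^2|x_k|^2/d$. Given only the inner products, the squared $\ell_2$ norm of the row can essentially be replaced by its squared $\ell_4$ norm.

**Lemma A.2.** *Let $N\le d/100$ and $X=A+\Gamma_0$, where $A$ has independent symmetric entries. Let $\mathcal S$ be the array of their absolute values. Fix $k$, and fix all coordinates of $\mathbf y\in\mathbb R^d$ except the $k$-th, which we call $y$. Let $\mathsf P_y$ be the law of $(W,X^\top(\mathbf y+w))$ given $\mathcal S$.*

*Let $a$ be the $k$-th row of $A$, and put $|a|_4^4=\sum_ia_i^4$ and $D=d-N-1$. Let $\ell$ be the least number of entries of $a$ whose removal leaves a sum of fourth powers at most $D/16$. Define*
$$s=\big(\sqrt{\ell+1}\,|a|_4^2+\sqrt N\big)/d .$$
*The following hold with absolute constants $c,C>0$, for every $\nu\in[2,4]$.*

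*(a) There is a signed measure $\Lambda$, not depending on $y$, such that $\|\Lambda\|\le Cs$ and, for all $y$,*
$$\|\mathsf P_y-\mathsf P_0-y^2\Lambda\|\le C(y^2s)^{\nu/2}+2e^{-cd}.$$

*(b) Suppose that $\max_i\mathbb E|a_i|^p\le M^p$ and $NM^p\le cd^{p/4}$, for some $p\in[2,4]$ and $M\ge1$. Then, for $0<R\le\infty$,*
$$\mathbb E\big[s^{\nu/2}1\{\max_i|a_i|\le R\}\big]\le Cd^{-\nu/2}\sum_i\big(1+\mathbb E|a_i|^\nu1\{|a_i|\le R\}\big).$$
*Moreover, $\|\mathbb E[\Lambda1\{\ell=0\}]\|\le CM^2\sqrt N/d$.*

**Proof.** *Step 1: reduction to a spiked matrix.* Condition on the other rows of $A$. After their $k$-th coordinates are set to zero, $\mathbf y$ and the columns of $A$ lie in a subspace $E$ of dimension $N+1$ that is orthogonal to the $k$-th axis.

Every inner product is a sum of contributions from $E$ and $E^\perp$. The components in $E$ do not involve $(a,y)$ and are independent of the components in $E^\perp$. After a uniformly random rotation of $E^\perp\cong\mathbb R^D$, the latter components are
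$$V=ua^\top+\Gamma\qquad\text{and}\qquad yu+w,$$
where $u$ is uniform on the unit sphere.

Let $P_V$ project on the column space of $V$, and let $\Pi_y$ be the law of $(V,P_V(yu+w))$ given $\mathcal S$. Then $\mathsf P_y$ is the image of $\Pi_y$ under a Markov kernel that involves neither $y$ nor the $k$-th row. It therefore suffices to treat $\Pi_y$. Steps 2–4 are conditional on $\mathcal S$.

*Step 2: expansion in $y$.* Let $\mathcal G=\{V^\top V\succeq(D/4)I\}$. We have $V^\top V\succeq\Gamma^\top(I-uu^\top)\Gamma$. The least singular value of a standard normal $(D-1)\times N$ matrix falls below $\sqrt{D-1}-\sqrt N-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb P[\mathcal G^c]\le e^{-cd}$.

Given $V$, the density of $P_V(yu+w)$ relative to the standard normal law on the column space is
$$\sum_{j\ge0}\frac{y^j}{j!}\langle\Theta_j,\mathrm{He}_j(\cdot)\rangle,\qquad\Theta_j=\mathbb E[(P_Vu)^{\otimes j}\mid V].$$
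Here $\mathrm{He}_j$ is the Hermite tensor, and $\langle\Theta_j,\mathrm{He}_j\rangle$ has $L^2$ norm $\sqrt{j!}\,|\Theta_j|$. The symmetry $(u,a)\mapsto(-u,-a)$ gives $\Theta_j=0$ for odd $j$. So the restriction of $\Pi_y$ to $\mathcal G$ equals $\sum_{j\text{ even}}y^j\Lambda_j$, where
$$\|\Lambda_j\|\le\mu_j/\sqrt{j!},\qquad\mu_j=\mathbb E[|\Theta_j|1_{\mathcal G}].$$
We shall prove that
$$\mu_j^2\le(Cjs)^j\qquad(j=2,4,\dots).\tag{2}$$
This gives $\|\Lambda_j\|\le(C_1s)^{j/2}$. Take $\Lambda$ to be the image of $\Lambda_2$.

If $C_1y^2s\le1/2$, the sum of the terms with $j\ge4$ has norm at most $2(C_1y^2s)^2$. Otherwise its norm is at most $2+y^2\|\Lambda_2\|\le5C_1y^2s$. In both cases the bound is at most $C(y^2s)^{\nu/2}$, which proves (a).

*Step 3: proof of (2) when $\ell=0$.* Let $(\tilde u,\tilde a)$ be an independent copy of $(u,a)$. Put
$$\rho=u^\top\tilde u,\qquad q=a^\top\tilde a,\qquad V^*=ua^\top+\tilde u\tilde a^\top+\Gamma.$$
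The even moments of $\sqrt D\rho$ are at most those of $N(0,1)$, so $\mathbb Ee^{D\rho^2/4}\le\sqrt2$.

Let $\mathcal L_{u,a}(V)=\exp(u^\top Va-|a|^2/2)$ be the likelihood ratio relative to the law of $\Gamma$. Weighting that law by $\mathcal L_{u,a}\mathcal L_{\tilde u,\tilde a}$ gives $e^{\rho q}$ times the law of $V^*$. For a tensor-valued function $\varphi(u,a,V)$, the Cauchy–Schwarz inequality under the law of $\Gamma$ therefore yields
$$\big(\mathbb E\big|\mathbb E[\varphi\mid V]\big|\big)^2\le\mathbb E\big[e^{\rho q}\langle\varphi(u,a,V^*),\varphi(\tilde u,\tilde a,V^*)\rangle\big].\tag{3}$$
This holds for any law of $a$.

We have $P_Vu=V(V^\top V)^{-1}V^\top u$. On $\mathcal G$, the operator norm of $V(V^\top V)^{-1}$ is at most $2/\sqrt D$. Applying (3) with $\varphi=(V^\top u)^{\otimes j}$ gives
$$\mu_j^2\le(4/D)^j(\mathbb Ee^{2\rho q})^{1/2}(\mathbb E\omega^{2j})^{1/2},\qquad\omega=\langle a+\rho\tilde a+\Gamma^\top u,\ \tilde a+\rho a+\Gamma^\top\tilde u\rangle.$$
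The variable $q$ is a Rademacher sum with variance $|a|_4^4\le D/16$. Hence $\mathbb Ee^{2\rho q}\le\mathbb Ee^{D\rho^2/8}\le\sqrt2$.

Next, write
$$\omega=(1+\rho^2)q+\rho(2|a|^2+N)+\omega'.$$
Given $(u,a,\tilde u,\tilde a)$, the term $\omega'$ is a centered Gaussian polynomial of degree two with $L^2$ norm at most $4|a|+\sqrt{2N}$. We bound the three terms by Khintchine's inequality, the moment bound on $\rho$ and Gaussian hypercontractivity, respectively. Since $|a|^2\le\sqrt N|a|_4^2$ and $N\le D$, we get
$$(\mathbb E\omega^{2j})^{1/(2j)}\le Cj\big(|a|_4^2+\sqrt N\big).$$
This proves (2).

*Step 4: proof of (2) when $\ell\ge1$.* Under a law $\mathbb P_2$, draw $V$ from the model and then draw $u,\tilde u$ independently from the posterior. Projection does not increase norms, so
$$\mu_j^2\le\mathbb E\big|\mathbb E[u^{\otimes j}\mid V]\big|^2=\mathbb E_2\rho^j.$$
Let $\bar{\mathcal L}$ be the prior average of $\mathcal L_{u,a}$. Under the model, $\mathbb P[\bar{\mathcal L}\le\vartheta]\le\vartheta$ for every $\vartheta>0$. Bayes' formula then gives
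$$\mathbb P_2[|\rho|>x]\le\vartheta+\vartheta^{-1}\,\mathbb E\big[e^{\rho q}1\{|\rho|>x\}\big],$$
where the last expectation is over two independent draws from the prior.

Let $B\le\sqrt\ell\,|a|_4^2$ be the sum of squares of the removed entries. Then $\mathbb E[e^{\rho q}\mid\rho]\le\exp(|\rho|B+D\rho^2/32)$. When $|\rho|>x\ge8B/D$, this is at most $\exp(D\rho^2/4-Dx^2/16)$. Taking $\vartheta=e^{-Dx^2/32}$, we obtain
$$\mathbb P_2[|\rho|>x]\le3e^{-Dx^2/32}\qquad\text{for }x\ge8B/D.$$
Hence $(\mathbb E_2\rho^j)^{1/j}\le8B/D+C\sqrt{j/D}$. Since $\ell\ge1$ implies $\sqrt D<4|a|_4^2$, inequality (2) follows.

*Step 5: proof of (b).* For an integer $l\ge1$, put $S_l=\sum_i\min(16la_i^4/D,1)$. If $S_l\le l$, then $\ell\le l$. If $c$ is small, then $\mathbb ES_l\le NM^p(16l/D)^{p/4}\le l/4$. Chernoff's bound gives $\mathbb P[\ell>l]\le e^{-l/2}$, and so $\mathbb E\ell\le C$.

Let $\ell_i$ be defined like $\ell$, with $a_i$ omitted. Then $\ell_i\le\ell\le\ell_i+1$, and $\ell_i$ is independent of $a_i$. The first claim follows from
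$$s^{\nu/2}\le2d^{-\nu/2}\Big(\sum_i(\ell_i+2)|a_i|^\nu+N\Big).$$

For the second claim we do not condition on $\mathcal S$. The norm in question is at most $\mathbb E|\mathbb E[P_Vuu^\top P_V1\{\ell=0\}\mid V]|$. Write $uu^\top=I/D+(uu^\top-I/D)$. The first part contributes at most $\sqrt N/D$. By (3), the square of the second contribution is at most
$$\mathbb E\big[(\rho^2-1/D)\,e^{\rho q}\,1\{\ell=\tilde\ell=0\}\big].\tag{4}$$
On this event, $v=\sum_ia_i^2\tilde a_i^2\le D/16$. The average of $e^{\rho q}$ over the signs therefore lies between $1$ and $1+\rho^2ve^{D\rho^2/32}$. Since $\mathbb E\rho^2=1/D$, the quantity (4) is at most $\mathbb Ev\cdot\mathbb E[\rho^4e^{D\rho^2/32}]\le CM^4N/D^2$. ∎

**Lemma A.3.** *Let $f$ be a symmetric density satisfying A2, and let $t=d^{-\epsilon_1}$ for a fixed $\epsilon_1>0$. For large $d$ there is a symmetric density $f_t$ such that*
$$|f_t(x)-f(x)|\le Ct(1+|x|)^{-1-\alpha-\epsilon_0},\qquad\|f_t*N(0,t)-f\|\le Cd^{-3}.$$
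*If $\alpha>2$, the variance of $f_t$ equals that of $f$ minus $t$.*

**Proof.** Take an integer $j_0\ge\max(2,3/\epsilon_1)$ and put $f_t=\sum_{j<j_0}(-t/2)^jf^{(2j)}/j!$. The first bound and positivity follow from A2. The total mass and the variance follow by integration by parts.

The derivative of $f_t*N(0,t)$ in $t$ is $(\partial_tf_t+f_t''/2)*N(0,t)$. The bracket telescopes to a constant multiple of $t^{j_0-1}f^{(2j_0)}$. Integrating in $t$ gives the second bound. ∎

Under A1–A3, fix from now on a number $\nu$ with $\alpha<\nu<\alpha+\min(\epsilon_0,\alpha)$. We require $\nu\le2$ if $\alpha<2$, and $\nu\le4$ if $\alpha>2$.

**Lemma A.4.** *(a) Let $\phi$ be a centered normal or symmetric stable density. Let $\lambda$ be a symmetric signed measure of total mass zero, with second moment zero if $\nu>2$. Then*
$$\Big\|\int\phi(\cdot-hy)\,\lambda(dy)\Big\|\le C_\phi|h|^\nu\int|y|^\nu\,|\lambda|(dy).$$
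*(b) The function $\Delta^*$ is continuous on $[0,\infty]$ and satisfies the bounds in Theorem 3.1.*

**Proof.** (a) All derivatives of $\phi$ are integrable. Thus $\frac12\phi(\cdot-x)+\frac12\phi(\cdot+x)-\phi$ has norm at most $C\min(1,x^2)$. After subtracting $x^2\phi''/2$, it has norm at most $C\min(x^2,x^4)$. Put $x=hy$ and integrate, using the first bound if $\nu\le2$ and the second otherwise.

(b) Let $\mathcal A(h)$ be the Hellinger affinity between the two possible laws of $hz+\xi$. By (a), $1-\mathcal A(h)\le\min(1,Ch^\nu)$. Also $\mathcal A(h)<1$ for $h>0$, because the characteristic function of $\xi$ has no zeros. Hence
$$I=\int_0^\infty(1-\mathcal A(h))\,\alpha h^{-1-\alpha}\,dh\in(0,\infty).$$
The affinity between the two laws of (1) is $\mathbb E\prod_j\mathcal A(h_j)=e^{-\kappa I}$. The stated bounds are the usual inequalities between affinity and Bayes error.

The experiment with parameter $\kappa+\kappa'$ is equivalent to two independent experiments with parameters $\kappa$ and $\kappa'$. Therefore
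$$0\le\Delta^*(\kappa)-\Delta^*(\kappa+\kappa')\le\tfrac12\big(1-e^{-2\kappa'I}\big)^{1/2}.$$
This gives continuity on $[0,\infty)$, and the upper bound gives continuity at $\infty$. ∎

**Lemma A.5.** *Suppose A1–A3 hold and $r/N_d^*\to\kappa\in(0,\infty)$. Let $\mathbf U_1,\dots,\mathbf U_r$ be independent of each other and of $\mathbf Z$. Suppose each has i.i.d. coordinates, with one of two fixed symmetric densities whose two-sided tails are asymptotic to $x^{-\alpha}$. If $\alpha>2$, suppose both densities have variance $\varsigma^2$.*

*Let $\mathbf U_{(j)}$ be the $j$-th longest vector. Let $v_j$ be its entry of largest modulus, and let $k_j$ be the position of that entry. For fixed $L$, the positions $k_1,\dots,k_L$ are distinct w.h.p., and*
$$|\mathbf U_{(j)}|^2=v_j^2+\varsigma^2d\,1\{\alpha>2\}+o_{\mathbb P}(b_d^2),$$
$$\Big(\frac{|v_j|}{b_d},\ \operatorname{sign}(v_j)Z_{k_j},\ \frac{\mathbf U_{(j)}^\top\mathbf Z-v_jZ_{k_j}}{b_d}\Big)_{j\le L}\Rightarrow(h_j,z_j,c_0\xi_j)_{j\le L}.$$
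*Here $c_0=\varsigma/\sigma$ if $\alpha>2$, and $c_0=1$ otherwise.*

**Proof.** The expected number of entries of modulus above $xb_d$ tends to $\kappa x^{-\alpha}$. So the largest moduli, divided by $b_d$, converge to $(h_j)$. Since $N_d^*\to\infty$, for each fixed $x>0$ these entries lie in distinct vectors and distinct positions w.h.p.

Consider the sum of squares of the entries of modulus at most $xb_d$ in one vector. Its mean is $\varsigma^2d\,1\{\alpha>2\}+o(b_d^2)$, and its variance is at most $Cd(xb_d)^{4-\alpha}$. By Chebyshev's inequality, the probability that one of the $r$ sums deviates from its mean by more than $x'b_d^2$ is at most $Cx^{4-\alpha}/x'^2$. Letting $x\to0$ proves the formula for the norms, uniformly over all $r$ vectors. Hence, w.h.p., the $L$ longest vectors contain the $L$ largest entries, in the same order.

Condition on the values and positions of these $L$ entries. The other entries are independent and truncated at $|v_L|$. Removing the truncation in the $L$ vectors concerned costs $O_{\mathbb P}(1/N_d^*)$. The remaining terms of the inner products at positions $k_1,\dots,k_L$ are $O_{\mathbb P}(1)$. It therefore suffices to show that $(\mathbf U_j^\top\mathbf Z/b_d)_{j\le L}\Rightarrow(c_0\xi_j)_{j\le L}$ for $L$ fresh vectors.

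For $\alpha>2$, this is the multivariate central limit theorem. For $\alpha<2$, fix real numbers $\lambda_j$, not all zero, and put $c=\sum_j|\lambda_j|^\alpha$. The symmetric variable $\sum_j\lambda_jU_{jk}$ has tail asymptotic to $cx^{-\alpha}$. Its product with $Z_k$ has tail asymptotic to $\alpha cx^{-\alpha}\log x$. By the stable limit theorem, the sum of these products over $k$, divided by $b_d$, converges to $c^{1/\alpha}\xi$. This is the law of $\sum_j\lambda_j\xi_j$, so the Cramér–Wold device completes the proof. ∎

### Proof of Theorem 3.1

The bounds on $\Delta^*$ are in Lemma A.4. The last assertion of the theorem follows from the limit by passing to subsequences. It remains to prove the limit.

**Upper bound.** Let $0<\kappa<\infty$, and apply Lemma A.5 to the training sample. The lengths of the $L$ longest observations and their inner products with $\mathbf Z$ give statistics that converge in law to the first $L$ pairs in (1), under each class.

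The Bayes error of these $L$ pairs can be approached by continuous randomized rules, and it decreases to $\Delta^*(\kappa)$ as $L\to\infty$. Hence $\limsup\Delta_{\rm opt}\le\Delta^*(\kappa)$. The case $\kappa=0$ is trivial. The case $\kappa=\infty$ follows by discarding observations.

**Lower bound.** Let $\kappa<\infty$, so that $N=O(N_d^*)$. We say that one observation is *simulable* from another if a Markov kernel, common to both classes, produces the first from the second up to cost $o(1)$. The Bayes error of the first is then at least that of the second, minus $o(1)$.

Fix $\theta\in(0,1)$. Choose $\epsilon>0$ small in terms of $\alpha,\nu,\theta$. Then choose $p<\alpha$ close to $\alpha$, and $\epsilon_1>0$ small, both in terms of $\epsilon$. Put
$$t=d^{-\epsilon_1},\qquad T=d^{1/\alpha-\epsilon},\qquad T_1=d^{1/\alpha-\epsilon(4-\alpha)/8},\qquad R=d^{1/\min(\alpha,2)-\epsilon}.$$
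In particular, $T<T_1$ and $dT^{-\nu}\to0$.

By Lemma A.3, at cost $o(1)$ we may assume that $\mathbf Z=\zeta+\sqrt t\,w$, where the $\zeta_k$ are i.i.d. from $f_t$ or $g_t$. Lemmas A.1 and A.2 will be applied after dividing by $\sqrt t$.

If $\alpha>2$, we similarly assume that $X=A+\sqrt t\,\Gamma_0$. The hypothesis of Lemma A.2(b) holds with $M=Ct^{-1/2}$, because $\alpha/2-1<\alpha/4$.

If $\alpha<2$, we put $A=X$ and record two facts. First, for independent symmetric variables and $p\le2$,
$$\mathbb E\Big|\sum_kU_k\Big|^p\le\sum_k\mathbb E|U_k|^p.\tag{5}$$
Second, since $N=O(\log d)$, w.h.p. the largest entry of every column exceeds $d^{1/\alpha}/\log d$ in modulus, while the other entries in these $N$ rows have modulus at most $(\log d)^{3/\alpha}$. Therefore, w.h.p.,
$$\lambda_{\min}(W)^{1/2}\ge d^{1/\alpha}/(2\log d).\tag{6}$$
Given $(X,\zeta)$, the vector $X^\top\mathbf Z$ is normal with covariance $tW$. By (6), shifting it by a function of $(X,\zeta)$ of length $O_{\mathbb P}(d^{1/\alpha-\epsilon/4})$ costs $o(1)$. We call such a shift *negligible*.

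*Step 1: removing the norm.* Let $\zeta^>$ be the vector with coordinates $\zeta_k1\{|\zeta_k|>T\}$. We show that the data are simulable from
$$(W,\ X^\top\mathbf Z,\ \zeta^>).\tag{7}$$

If $\alpha>2$, then $\mathbb E|P\zeta|^2\le\sigma^2N$. If $\alpha<2$, then (5) and (6) give $|P\zeta|=O_{\mathbb P}(d^{1/4})$. By Lemma A.1(b), the data are simulable from $(W,X^\top\mathbf Z,|\zeta|^2)$.

Let $k_*$ be the first index with $T_1\le|\zeta_k|\le2T_1$. It exists w.h.p. We claim that deleting the term $\zeta_{k_*}x_{k_*}$ from $X^\top\mathbf Z$ costs $o(1)$, even conditionally on $\zeta$. For $\alpha<2$ this shift is negligible, because $k_*$ is independent of $X$. For $\alpha>2$, Lemma A.2(a) with exponent $2$ and Lemma A.2(b) with exponent $p$ bound the cost by
$$Ct^{-2}T_1^2N^{2/p}/d+2e^{-cd}.$$
This tends to zero, because $(Nd)^{2/\alpha}=O(d)$ and $p$ is close to $\alpha$.

Let $c_d=d\int_{|x|\le T}x^2f_t$. Replacing $f_t$ by $g_t$ changes $c_d$ by $O(dT^{2-\nu})=o(T^2)$. For $\alpha>2$, this uses the equality of the variances. The variance of $|\zeta|^2-|\zeta^>|^2$ is $O(dT^{4-\alpha})=o(T_1^4)$. Thus, under both classes,
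$$|\zeta|^2-|\zeta^>|^2-c_d=o_{\mathbb P}(T_1^2).\tag{8}$$

Condition on $k_*$ and on the other coordinates of $\zeta$. The left side of (8) is then fixed. The density of $\zeta_{k_*}^2/T_1^2$ converges uniformly to a fixed density on $[1,4]$. After the deletion, $\zeta_{k_*}$ appears only in the norm. Replacing $|\zeta|^2$ by $|\zeta^>|^2+c_d$ therefore costs $o(1)$. Restoring the deleted term, again at cost $o(1)$, proves the claim about (7).

*Step 2: replacing the ordinary coordinates.* Let $K$ be the set of rows of $A$ that contain an entry of modulus above $R$. For each $k\notin K$ in turn, we redraw $\zeta_k$ from a density $f_0$ that does not depend on the class.

- If $\alpha<2$, let $f_0$ be the density of $\xi$. It equals $\frac\alpha2|x|^{-1-\alpha}+O(|x|^{-1-2\alpha})$ (Ibragimov and Linnik, 1971, Section 2.4).
- If $\alpha>2$, let $f_0=f_t1\{|x|>B\}+(1-\pi)N(0,\sigma_0^2)$. Here $B$ is a large constant, $\pi=\int_{|x|>B}f_t$, and $(1-\pi)\sigma_0^2=\int_{|x|\le B}x^2f_t$.

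Let $\lambda$ be $f_t-f_0$ or $g_t-f_0$, according to the class. It is symmetric and has mass zero, and $\int|y|^\nu d|\lambda|\le C$. If $\alpha>2$, its second moment is also zero.

Condition on the other coordinates of $\zeta$. One replacement changes the law of (7) by at most its cost for $(W,X^\top\mathbf Z)$, plus $2|\lambda|(\{|y|>T\})$. The latter terms sum to $O(dT^{-\nu})=o(1)$.

For $\alpha>2$, condition also on $\mathcal S$, which determines $K$. The terms $\mathsf P_0$ and $y^2\Lambda$ in Lemma A.2(a) integrate to zero against $\lambda$. By Lemma A.2(b), the expected total cost is at most
$$Ct^{-\nu}Nd^{1-\nu/2}R^{\nu-\alpha}+Cde^{-cd}=O\big(t^{-\nu}d^{-\epsilon(\nu-\alpha)}\big)=o(1).$$

For $\alpha<2$, condition on $X$ and apply Lemma A.4(a) with the normal density, in the direction $W^{-1/2}x_k$. The total cost is at most
$$C\,(t\lambda_{\min}(W))^{-\nu/2}\sum_{k\notin K}|x_k|^\nu .$$
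The sum has expectation at most $CNdR^{\nu-\alpha}=CNd^{\nu/\alpha-\epsilon(\nu-\alpha)}$. By (6), the total cost tends to zero in probability.

*Step 3: identifying the noise.* Let $H$ be the matrix formed by the rows $K$ of $A$, with the entries of modulus at most $R$ set to zero. Each row of $H$ has exactly one nonzero entry w.h.p., because $d(NR^{-\alpha})^2\to0$. We show that the modified observation (7) is simulable from
$$\big(H,\ H^\top\zeta_K+\theta b_d\boldsymbol\xi\big),\tag{9}$$
where $\boldsymbol\xi$ consists of $N$ independent copies of $\xi$. Given $H$, the matrices $A$ and $X$ and the term $\sqrt tX^\top w$ can be generated without knowing the class.

*The case $\alpha>2$.* Let $\iota_1,\dots,\iota_d$ be independent Bernoulli$(1-\pi)$ variables that select the normal component of $f_0$. Put $J=\{k\notin K:\iota_k=1\}$. Generate $J$ and the $\zeta_k$ with $k\notin J\cup K$. These determine $\zeta^>$ w.h.p., because the normal draws do not exceed $T$ and $T^{-\alpha}\mathbb E|K|=O(d^{2\alpha\epsilon-1})$.

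It remains to produce $X_K^\top\zeta_K$ plus a centered normal vector with covariance $\sigma_0^2\sum_{k\in J}x_kx_k^\top$. We first bound this covariance from below.

Fix a constant $B'$. By symmetrization and contraction, the averages $d^{-1}\sum_k\iota_k\min\{(x_k^\top e)^2,B'\}$ are within $O_{\mathbb P}(\sqrt{N/d})$ of their means, uniformly over unit vectors $e$. Omitting the rows in $K$ changes them by $o_{\mathbb P}(1)$. By Khintchine's inequality, $\sup_e\mathbb E|x_k^\top e|^p\le C$, where $p>2$. So the means tend to $(1-\pi)\sigma^2$ uniformly as $B'\to\infty$.

Fix $\theta_1\in(\theta,1)$. If $B$ is large enough, it follows that w.h.p.
$$\sigma_0^2\sum_{k\in J}x_kx_k^\top\succeq\theta_1^2\sigma^4d\,I.\tag{10}$$

The nonzero entries of $H$ lie in distinct columns w.h.p., because $N(dR^{-\alpha})^2\to0$. In that case $|H^\top e|\ge R|e|$ for all $e$. Also,
$$\mathbb E|X_K-H|^2\le CdN^2R^{-\alpha}=O(Nd^{\alpha\epsilon})=o(R^2).$$
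Hence, w.h.p., $X_K^\top=\Xi H^\top$ for a matrix $\Xi$ of operator norm at most $\theta_1/\theta$. Apply $\Xi$ to the second component of (9). By (10), adding further independent normal noise gives the required vector.

*The case $\alpha<2$.* Put $R_1=d^{2\epsilon}$. Let $K_1\supseteq K$ be the set of rows with an entry of modulus above $R_1$. Generate the $\zeta_k$ with $k\notin K_1$. These determine $\zeta^>$ w.h.p., because $T^{-\alpha}\mathbb E|K_1|=O(Nd^{-\alpha\epsilon})$.

In the sum $\sum_{k\in K_1}\zeta_kx_k$, keep only the largest entry of each row. An entry is discarded only if another entry of its row exceeds $R_1$ in modulus. By (5), each coordinate of the resulting error has $p$-th absolute moment at most $CdNR_1^{-\alpha}$. Since $p$ is close to $\alpha$, this shift is negligible.

By stability, the $i$-th coordinate of the sum is now $(H^\top\zeta_K)_i+S_i^{1/\alpha}\xi_i$, with independent $\xi_i$. Here $S_i$ is the sum of $|x_{ki}|^\alpha$ over those $k\in K_1\setminus K$ whose largest entry is in column $i$. We have
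$$\mathbb ES_i\sim\alpha d\log(R/R_1)=(1-3\alpha\epsilon)b_d^\alpha,\qquad\operatorname{var}S_i\le CdR^\alpha=Cd^{2-\alpha\epsilon}.$$
So $\min_iS_i\ge(\theta b_d)^\alpha$ w.h.p. Adding independent stable noise to (9) gives the required vector.

*Step 4: the Poisson limit.* Fix $x>0$. Consider the rows of $H$ whose nonzero entry has modulus at most $xb_d$. For these rows, redraw $\zeta_k$ from $f_t$ under both classes. By Lemma A.4(a), the expected total cost is at most
$$CNd\,b_d^{-\nu}(xb_d)^{\nu-\alpha}\le Cx^{\nu-\alpha}.$$
These rows now contribute only noise that is common to both classes.

The remaining entries lie in distinct columns w.h.p. Their moduli, divided by $b_d$, converge in total variation to the points of $(h_j)$ above $x$. Their signs are irrelevant by symmetry. Also, $f_t\to f$ and $g_t\to g$ in total variation.

The modified observation is therefore simulable from $(h_j,h_jz_j+\theta\xi_j)_{j\ge1}$. After division by $\theta$, this is the experiment (1) with parameter $\kappa\theta^{-\alpha}$. We conclude that
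$$\liminf\Delta_{\rm opt}\ge\Delta^*(\kappa\theta^{-\alpha})-Cx^{\nu-\alpha}.$$
Let $x\to0$ and then $\theta\to1$, and use the continuity of $\Delta^*$. ∎

### Proof of Theorem 3.2

There are at most $n_0^2$ candidate rules. By Hoeffding's inequality, $\Delta(\delta_4)$ exceeds the error of any given candidate by at most $O(\sqrt{\log n_0/n_0})$.

Fix $L$, and apply Lemma A.5 to the vectors $2^{-1/\alpha}\beta_i$. As $\kappa\to\infty$, we have $h_L\to\infty$ in probability. We may therefore choose $r\le n_0/6$, with $r/N_d^*\to\infty$ slowly enough, so that the $k_j$ are distinct w.h.p. and, under both classes,
$$\mathbf U_{(j)}^\top\mathbf Z/v_j-Z_{k_j}\to0\quad\text{in probability},\qquad j\le L.$$
Given the directions, the joint law of the $L$ projections $\mathbf U_{(j)}^\top\mathbf Z/|v_j|$ thus converges weakly, in probability, to $f^{\otimes L}$ or $g^{\otimes L}$.

The limiting distribution functions are continuous, and $n_0\to\infty$. So the rescaled empirical distribution functions converge to them uniformly in probability. The discriminant of the candidate $(L,r)$ therefore converges in law to an average of $L$ i.i.d. variables with values in $[-2,2]$.

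These variables have mean $\mathcal W_0/2$ under $\mathbf F$ and mean $-\mathcal W_0/2$ under $\mathbf G$, where $\mathcal W_0>0$ is the data-adaptive energy distance between $f$ and $g$. Hoeffding's inequality gives $\limsup\Delta(\delta_4)\le\exp(-L\mathcal W_0^2/32)$. Let $L\to\infty$. ∎

### Proof of Theorem 3.3

Take $\tau=1$, and put $\gamma=p/2-1$ and $\varepsilon^2=N/d^\gamma$. We may assume that $M^6\varepsilon$ is below a small absolute constant, since otherwise the claim is trivial. Then $N\le d/100$, and Lemma A.2(b) applies because $\gamma\le p/4$.

Write $X=A+\Gamma_0$ and $\mathbf Z=\zeta+w$. The entries of $A$ and $\zeta$ are symmetric. By Jensen's inequality, their $p$-th absolute moments are at most $M^p$. By Lemma A.1(b), at cost $CM\varepsilon$ we may assume that the classifier observes
$$\big(W,\ X^\top(\zeta+w),\ |\zeta+w'|^2\big).$$
Let $\eta$ be an independent vector with the law that $\zeta$ has under $\mathbf F$. We replace $\zeta_k$ by $\eta_k$ in the second component only, for one $k$ at a time.

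Fix $k$ and condition on the other coordinates of $\zeta$ and $\eta$. Let $Q_x$ be the law of the third component when $\zeta_k^2=x$. By Lemma A.1(a),
$$\|Q_x-Q_0\|\le C\min(1,x/\sqrt d)\le Cx^\gamma d^{-\gamma/2}.$$

Let $\bar{\mathsf P}_y$ and $\bar\Lambda$ be the averages of $\mathsf P_y$ and $\Lambda$ over $\mathcal S$. Lemma A.2(b) gives $\mathbb Es^{p/2}\le CM^p\varepsilon^2/d$. When $\ell\ge1$ we have $s\ge c/\sqrt d$, and hence $s\le Cd^{\gamma/2}s^{p/2}$. Therefore
$$\|\bar\Lambda\|\le Cd^{\gamma/2}\big(M^2\varepsilon+M^p\varepsilon^2\big)/d.$$

The replacement changes the law by $\mathbb E[(\bar{\mathsf P}_{\zeta_k}-\bar{\mathsf P}_{\eta_k})\otimes Q_{\zeta_k^2}]$. We use Lemma A.2(a) with exponent $p$, and the identity $\mathbb E\zeta_k^2=\mathbb E\eta_k^2$. They show that the change equals
$$\bar\Lambda\otimes\mathbb E\big[(\zeta_k^2-\eta_k^2)(Q_{\zeta_k^2}-Q_0)\big]$$
up to a remainder of norm at most $CM^{2p}\varepsilon^2/d+4e^{-cd}$. The second factor has norm at most $CM^pd^{-\gamma/2}$. Summing over $k$, the total cost is at most
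$$C\big(M^{p+2}\varepsilon+M^{2p}\varepsilon^2+de^{-cd}\big)\le CM^6\varepsilon.$$

After all replacements, the first two components have the same law under both classes. They are independent of the third component, which is distributed as $|\mathbf Z|^2$. Averaging the classifier over the first two components defines $\psi$. ∎

### Proof of Theorem 3.4

**(a), (b)** We use the following local limit theorem (Ibragimov and Linnik, 1971, Section 4.4). If i.i.d. variables with a density are attracted to a stable law, then their normalized sums converge to it in total variation.

Apply it to $|\mathbf Z|^2-\sigma^2d$. The normalization is $\sqrt d$ when the fourth moments are finite, $\sqrt{d\log d}$ when $\alpha=4$, and $d^{2/\alpha}$ when $2<\alpha<4$. Under both classes, the limit is stable with index in $(1,2]$, so its density is positive everywhere. The Bayes error based on $|\mathbf Z|$ therefore has a positive limit.

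Part (a) now follows from Theorem 3.3. For (b), choose $p<\min(\alpha,4)$ with $p/2-1>\max(\gamma,0)$. By Lemma A.3, at cost $o(1)$ we may assume A4 with $M=O(d^{\epsilon_1/2})$. For small $\epsilon_1$, the bound in Theorem 3.3 tends to zero.

**(c)** We may assume $p\le4$. Let $\mathbf F_\beta$ and $\mathbf G_\beta$ now refer to the populations with the added noise. Let $\mathcal W_0>0$ be the value of $\mathcal W(\beta)$ on a coordinate axis.

Let $e_d$ be the supremum, over $\beta$ and $x$, of the errors of $\hat{\mathbf F}_\beta(x)$ and $\hat{\mathbf G}_\beta(x)$. Halfspaces have VC dimension $d+1$, so $\mathbb Ee_d=O(\sqrt{d/n_0})$. By the bounded differences inequality, $e_d\le\mathcal W_0/40$ w.h.p. when $n_0\ge Cd$ and $C$ is large. We work on this event, conditionally on the training sample.

The function $(\mathbf F_\beta-\mathbf G_\beta)^2$ has variation at most $4$, so $|\hat{\mathcal W}(\beta)-\mathcal W(\beta)|\le16e_d$. The chosen basis therefore satisfies $d^{-1}\sum_k\hat{\mathcal W}(\beta_k)\ge\mathcal W_0-16e_d$. Under $\mathbf F$, the discriminant $d^{-1}\sum_k\mathscr D_{\beta_k}(\mathbf Z+w)$ has mean at least
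$$(\mathcal W_0-16e_d)/2-2e_d\ge\mathcal W_0/4.$$
Under $\mathbf G$, its mean is at most $-\mathcal W_0/4$. By Chebyshev's inequality, it remains to show that its variance tends to zero.

Given $\mathbf Z$, the $d$ terms are independent and bounded by $2$, so the conditional variance is at most $4/d$. Let $\Phi(\mathbf Z)$ be the conditional mean. Gaussian smoothing and the orthonormality of the $\beta_k$ give $|\Phi|\le2$ and $|\nabla\Phi|\le2/\sqrt d$. They also bound the operator norm of $\nabla^2\Phi$ by $2/d$.

Let $\mathbf Z^k$ be $\mathbf Z$ with its $k$-th coordinate set to zero. Then
$$|\Phi(\mathbf Z)-\Phi(\mathbf Z^k)|\le|\partial_k\Phi(\mathbf Z^k)|\,|Z_k|+\min(4,Z_k^2/d),$$
$$|\partial_k\Phi(\mathbf Z^k)|\le|\partial_k\Phi(\mathbf Z)|+2|Z_k|/d.$$
Since $Z_k$ is independent of $\mathbf Z^k$, the Efron–Stein inequality gives
$$\operatorname{var}\Phi(\mathbf Z)\le\sum_k\mathbb E\big(\Phi(\mathbf Z)-\Phi(\mathbf Z^k)\big)^2\le C\big(d^{-1}+d^{1-p/2}\big)\to0.\qquad∎$$
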